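# Few Labels, Noisy Labels and White Noise: Comparing Minimax Prediction Risks without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares two ways of labelling $m$ random inputs in regression with square loss and bounded targets. In the first, only $\ell$ inputs receive a label, drawn from a known regular noise model. In the second, all inputs receive Gaussian labels with the same total Fisher information. We prove that the two minimax prediction risks agree up to factors $1\pm\delta$, in the risk and in $\ell$, and an additive remainder governed by an entropy at one fixed scale. The targets need not be smooth and may be linked to the marginal distribution in any way. For undominated families of marginals, minimax risks are taken over finite subfamilies.

The remainder is $O(\log^2\ell/\ell)$ for every class with finite fat-shattering dimensions. For these classes, and to the same accuracy, regression with a known marginal has the risk of the white noise model, and unlabelled data do not improve the distribution-free risk. For bounded kernels and constant Fisher information, we obtain the exact marginal dependent constant whenever the risk dominates the remainder.

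## 1 Introduction

Caponnetto, Rosasco, De Vito and Verri [7] approached semi-supervised learning in two steps. One first finds the best performance available when the marginal distribution is known. One then asks whether it survives when the marginal is replaced by unlabelled data. They carried this out for the rates of regularized least squares, by means of an empirical effective dimension. Here we consider both steps for general classes of functions, at the level of exact constants.

Exact constants are usually computed in the white noise model and transferred to regression by Le Cam equivalence [5]. This is available for random designs [4], [24], for non-Gaussian labels [13], and for spherical and additive models [18], [15]. It needs smoothness, more than $d/2$ for Sobolev classes in dimension $d$, and it fails at the threshold [6]. Direct arguments give the constants for particular Sobolev and Besov classes [11], [10]. Entropy methods cover general classes, but only up to constant factors [26]. We know of no earlier result that transfers the constant for general classes.

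We assume bounded targets, the square prediction loss, and a known label law satisfying Assumption 1 below. Our main result, Theorem 3, compares $\ell$ labels among $m$ inputs with $m$ Gaussian labels, each carrying the fraction $\ell/m$ of the Fisher information. The minimax risks agree up to factors arbitrarily close to one, in the risk and in $\ell$, and an additive remainder. For every class with finite fat-shattering dimensions, the remainder is $O(\log^2\ell/\ell)$. For these classes, and to this accuracy, we derive three consequences.

- For every known marginal, regression has the prediction risk of white noise. This includes Hölder classes of any positive exponent in any dimension.
- In the worst case over marginals, a supervised learner is as good as one that knows the marginal. Questions of this type have been studied for rates of classification in [3], [12].
- For the priors of [7] and constant Fisher information, the marginal dependent risk is given by Pinsker's formula, when it dominates the remainder. On any dominated family of marginals, one estimator attains it without unlabelled data.

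The proof differentiates mutual information with respect to the probability that a label is shown. This is the area theorem of coding theory [2], a relative of the identity in [14]. We also use the coordinatewise comparison of channels [17], the expansion of information for weak signals [23], and an averaging argument similar to that of [21]. That a noise law matters only through its Fisher information is known in low-rank matrix estimation [9], [19]. Missing labels were treated as a form of noise, for spectral algorithms, in [8].

Two steps are specific to our argument. We integrate along a closed path, which compares risks directly for an arbitrary prior. We then localize by revealing a coarse description of the target, and pay only for its entropy. The estimators come from the minimax theorem, and we make no claim about their computational cost.

The paper is organized as follows. Section 2 fixes the setting. Section 3 studies the information in a single label. Section 4 states and proves the main result. Section 5 applies it to known marginals, to the distribution-free setting and to kernels.

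## 2 Learning Theory

Let $X$ be a measurable space and $\Theta=[-M,M]$. A *problem* is a pair $(\mu,f)$, where $\mu$ is a probability measure on $X$ and $f:X\to\Theta$ is measurable. A *model* $\mathcal M$ is any set of problems. In particular, it may tie $f$ to $\mu$ through a cluster, manifold or source condition.

The label of $x$ has law $P_{f(x)}$, where $(P_\theta)_{\theta\in\Theta}$ is a known family with jointly measurable densities $p_\theta$. We write $D$ for the Kullback–Leibler divergence, $I$ for mutual information, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h^2\le D$.

**Assumption 1** *The map $\theta\mapsto\sqrt{p_\theta}$ is one-to-one and continuously differentiable from $\Theta$ into $L^2$, with Fisher information $J(\theta)=4\|\partial_\theta\sqrt{p_\theta}\|^2>0$. The divergence $D(P_{\theta'}\|P_\theta)$ is bounded on $\Theta^2$ and, uniformly as $|\theta'-\theta|\to0$,*
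$$D(P_{\theta'}\|P_\theta)\le(1+o(1))\,J(\theta)(\theta'-\theta)^2/2 .$$

This assumption is in force throughout. It holds, with $J$ constant, for additive Gaussian, Laplace, logistic and Cauchy noise. It also holds for labels $\pm1$ with mean $\theta$, if $M<1$. We let $J_-$ and $J_+$ be the minimum and maximum of $J$, and set $\Gamma(\theta)=\int_0^\theta\sqrt J$.

We draw $x_1,\dots,x_m$ independently from $\mu$ and measure the error of $\hat f$ by $\|\hat f-f\|_\mu^2=\int(\hat f-f)^2d\mu$. We consider two minimax risks over $\mathcal M$.

- $\mathcal R(\ell,m)$ is the risk when all $m$ inputs are observed and the first $\ell$ are labelled.
- $\mathcal G(\omega,m)$ is the risk when every input has an independent label with law $N(\Gamma(f(x_i)),m/\omega)$.

If $J$ is constant, the second experiment is supervised regression with Gaussian noise of variance $m/(J\omega)$.

By *minimax risk* we mean the supremum of the Bayes risks $r_\pi$ over finitely supported priors $\pi$ on $\mathcal M$. This is the usual minimax risk whenever the marginals are dominated by a $\sigma$-finite measure. Indeed, the $\Theta$-valued estimators then form a weak-$*$ compact convex subset of an $L^\infty$ space, and each risk is convex and lower semicontinuous on it. For any real function $b$ on $\mathcal M$, the minimax theorem [25] gives
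$$r_\pi\le\mathbb E_\pi b\ \text{ for all }\pi\quad\Longrightarrow\quad\text{some estimator has risk at most } b \text{ on all of }\mathcal M. \tag{1}$$

### 2.1 Coarse Entropy

The remainder in our bounds measures the cost of locating $f$ to a fixed accuracy at most inputs.

**Definition 1** *Let $n=m+1$. We set $H(\epsilon,\ell,m)=\log N$, where $N$ is the least integer with the following property. For every finite $\mathcal M_0\subset\mathcal M$ there are measurable maps $g^1,\dots,g^N:X^n\to\Theta^n$ such that, for all $(\mu,f)\in\mathcal M_0$,*
$$\mathbb E_{\mathbf x\sim\mu^n}\min_{k\le N}\frac1n\#\{i:|f(x_i)-g_i^k(\mathbf x)|>\epsilon\}\le\frac1\ell .$$

We call a class $\mathcal F$ of $\Theta$-valued functions *learnable* if its fat-shattering dimension is finite at every positive scale. Up to measurability, this characterizes uniform Glivenko–Cantelli classes [1]. Examples are Hölder balls on a cube, bounded monotone functions on the line, convex hulls of VC classes, and balls in the reproducing kernel Hilbert space (RKHS) of a bounded kernel.

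**Lemma 1** *If all targets in $\mathcal M$ belong to a learnable class $\mathcal F$, then $H(\epsilon,\ell,m)\le C\log^2(2\ell)$. If $\mathcal F$ is totally bounded in the uniform norm, then $H(\epsilon,\ell,m)\le C$. The constants depend only on $\mathcal F$, $M$ and $\epsilon$.*

PROOF. For the second claim take an $\epsilon$-net. For the first we use the covering bound of [1]: on any $k$ points, an $\epsilon$-separated subset of $\mathcal F$ in the maximum norm has at most $\exp(C\log^2(2k))$ elements.

Let $\nu$ be the empirical measure of $\mathbf x$. Suppose that $f_1,\dots,f_N\in\mathcal F$, $N\ge2$, satisfy $\nu(|f_i-f_j|>\epsilon)>1/\ell$ for $i\ne j$. A sample of $k=\lceil2\ell\log N\rceil$ points from $\nu$ fails to separate a given pair with probability at most $N^{-2}$. Hence some sample separates all pairs. So $\log N\le C\log^2(2k)$, which implies $\log N\le C'\log^2(2\ell)$. A maximal such family, chosen greedily among the targets of $\mathcal M_0$, provides the maps $g^k$. ∎

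### 2.2 The White Noise Model

Given $\mu$ and $\mathcal F$, the white noise model of precision $\omega$ consists in observing
$$\langle\Gamma\circ f,\phi\rangle_\mu+\omega^{-1/2}W(\phi),\qquad\phi\in L^2(\mu),$$
where $W$ is an isonormal Gaussian process. We denote by $\mathcal W_\mu(\omega)$ its minimax risk over $\mathcal F$ for the loss $\|\hat f-f\|^2_\mu$.

We recall Pinsker's theorem ([22], see also [16, Ch. 5]). Consider the Gaussian sequence model with noise variance $\sigma^2$ on a fixed ellipsoid $\sum_jf_j^2/a_j^2\le R^2$, where $0<a_j\downarrow0$. As $\sigma\to0$, its minimax risk is
$$(1+o(1))\inf_{u>0}\Big\{R^2u^2+\sigma^2\sum_j(1-u/a_j)_+^2\Big\}. \tag{2}$$

## 3 The Information in a Single Label

We consider two ways of weakening a label.

**Definition 2** *A channel of rate $p$ is one of the following families of laws, indexed by $\theta\in\Theta$.*

- *$S^p_\theta$, for $0<p\le1$, returns a draw from $P_\theta$ with probability $p$, and a blank otherwise.*
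- *$G^p_\theta$, for $0<p\le2$, is the law $N(\Gamma(\theta),1/p)$.*

Both have Fisher information $pJ(\theta)$. The next theorem relates information and variance uniformly in $p$.

**Theorem 2** *There is $L\ge1$, and for each $\alpha\in(0,1)$ there are $\epsilon,C>0$, with the following properties. Let $A$ and $B$ be channels, with $A$ of rate $p$. Let $V$ take finitely many values in $\Theta$. Given $V$, draw $Y$ and $Y'$ independently from $A_V$ and $B_V$.*

*(1) We have $\frac p{2L}\operatorname{Var}V\le I(V;Y)\le Lp\operatorname{Var}V$.*

*(2) If $g\in\Theta$ and $e=\mathrm P[|V-g|>\epsilon]$, then*
$$(1-\alpha)J(g)\operatorname{Var}V-Ce\le\frac2pI(V;Y|Y')\le\frac2pI(V;Y)\le(1+\alpha)J(g)\operatorname{Var}V+Ce .$$

*(3) Let $U$ be finitely valued and independent of $Y$ given $V$. If $g(U)\in\Theta$ and $e=\mathrm P[|V-g(U)|>\epsilon]$, then*
$$\operatorname{Var}V\le(1+\alpha)\,\mathbb E\operatorname{Var}(V|U)+\frac{4L}pI(U;Y)+Ce .$$

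*The constant $L$ depends only on $(P_\theta)$, while $\epsilon$ and $C$ depend also on $\alpha$.*

### 3.1 Proof

We first choose $L$ so that, for every channel of rate $p$,
$$\frac pL(\theta-\theta')^2\le h^2(A_\theta,A_{\theta'})\le D(A_\theta\|A_{\theta'})\le Lp(\theta-\theta')^2. \tag{3}$$
For $S^p$, both divergences are $p$ times those of $P$. The upper bound then follows from Assumption 1. The lower bound holds because $h^2(P_\theta,P_{\theta'})/(\theta-\theta')^2$ extends to a positive continuous function on $\Theta^2$. For $G^p$, the divergence $D=p(\Gamma(\theta)-\Gamma(\theta'))^2/2$ is bounded and $h^2=2(1-e^{-D/4})$, so (3) holds again.

Let $Q$ be the law of $Y$. We use the identity
$$\mathbb E\,D(A_V\|A_{\mathbb EV})=I(V;Y)+D(Q\|A_{\mathbb EV}). \tag{4}$$

*Item 1.* The upper bound follows from (3) and (4). If $\tilde V$ is an independent copy of $V$, then
$$I(V;Y)\ge\mathbb Eh^2(A_V,Q)\ge\tfrac14\mathbb Eh^2(A_V,A_{\tilde V})\ge\frac p{2L}\operatorname{Var}V .$$

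*Item 2, upper bounds.* The middle inequality follows from conditional independence. For the last one, by (4), it suffices to show that for small $\epsilon$
$$\frac2p\mathbb E\,D(A_V\|A_{\mathbb EV})\le(1+\alpha)J(g)\operatorname{Var}V+Ce. \tag{5}$$
The quantity $\frac2pD(A_V\|A_{\mathbb EV})$ never exceeds $8LM^2$. This proves (5) when $2Me>\epsilon$. Otherwise $|\mathbb EV-g|\le2\epsilon$. On the event $|V-g|\le\epsilon$, the same quantity is then at most $(1+\alpha)J(g)(V-\mathbb EV)^2$. Here we use the uniform continuity of $J$, with Assumption 1 or the formula for $G^p$. The complementary event contributes at most $8LM^2e$.

*Item 2, lower bound.* We claim that, for small $\epsilon$,
$$|V-g|\le\epsilon\ \text{ a.s.}\quad\Longrightarrow\quad2I(V;Y)\ge p(1-\alpha/2)J(g)\operatorname{Var}V. \tag{6}$$
Consider first $A=S^1$. Put $\gamma=\alpha/12$, fix $\theta_0\in\Theta$ and write $J_0=J(\theta_0)$. The laws $P_\theta$ are mutually absolutely continuous, so the score $u=2\partial_\theta\sqrt{p_\theta}/\sqrt{p_\theta}$ at $\theta_0$ satisfies $\mathbb E_{\theta_0}u^2=J_0$. Choose $b$ so that $\psi=u\mathbf 1_{|u|\le b}$ satisfies $\mathbb E_{\theta_0}\psi^2>(1-\gamma)J_0$.

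The function $\varphi(\theta)=\mathbb E_\theta\psi$ is continuously differentiable, with $\varphi'(\theta_0)=\mathbb E_{\theta_0}\psi^2$. Hence there is a relatively open interval $O\ni\theta_0$, with $\exp(b|O|)\le1+\gamma$, on which
$$\varphi'\ge(1-\gamma)J_0,\qquad\mathbb E_\theta\psi^2\le(1+\gamma)J_0,\qquad J\le(1+\gamma)J_0 .$$
Suppose that $V$ and $g$ lie in $O$, and let $\xi=(V-\mathbb EV)\psi(Y)$. Under the joint law,
$$\mathbb E\xi=\operatorname{Cov}(V,\varphi(V))\ge(1-\gamma)J_0\operatorname{Var}V.$$
Under the product of the marginal laws, $\xi$ has mean zero. The inequality $\exp(z)\le1+z+\frac12z^2\exp|z|$ then gives
$$\log\mathbb E_\otimes\exp(\xi)\le\tfrac12(1+\gamma)^2J_0\operatorname{Var}V.$$
The Donsker–Varadhan inequality $I(V;Y)\ge\mathbb E\xi-\log\mathbb E_\otimes\exp(\xi)$ yields
$$2I(V;Y)\ge(1-5\gamma)J_0\operatorname{Var}V\ge(1-6\gamma)J(g)\operatorname{Var}V .$$
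The intervals $O$ cover the compact set $\Theta$. Taking $2\epsilon$ below a Lebesgue number of this cover proves (6) for $S^1$.

For $S^p$ the information is multiplied by $p$. The family $G^2$ satisfies Assumption 1 with information $2J$, so the same argument proves (6) for $G^2$. The information of a Gaussian channel is concave in its precision and vanishes at zero [14]. Hence (6) holds for all $G^p$.

Still assuming $|V-g|\le\epsilon$, we apply (6) conditionally on $Y'$. By Pinsker's inequality and Item 1,
$$\operatorname{Var}V-\mathbb E\operatorname{Var}(V|Y')=\operatorname{Var}\mathbb E[V|Y']\le2\epsilon^2I(V;Y')\le4L\epsilon^2\operatorname{Var}V .$$
If $4L\epsilon^2\le\alpha/2$, this proves the lower bound when $e=0$.

The case $e=1$ is trivial for large $C$. Otherwise let $Z$ be the indicator of $|V-g|\le\epsilon$. Since $Z$ is a function of $V$,
$$I(V;Y|Y')\ge(1-e)I(V;Y|Y',Z=1).$$
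Moreover $\operatorname{Var}V\le(1-e)\operatorname{Var}(V|Z=1)+4M^2e$. The general case follows from the case $e=0$.

*Item 3.* Choose $\epsilon$ and $C$ as above, but for $\alpha'=\alpha/(1+4LJ_+)$. Let $Q_U$ be the law of $Y$ given $U$, and let $v_U=\mathbb E[V|U]$. Apply (4), (5) and the lower bound of Item 2 conditionally on $U$. This gives
$$\mathbb E\,D(Q_U\|A_{v_U})\le p\big(\alpha'J_+\mathbb E\operatorname{Var}(V|U)+Ce\big).$$
For an independent copy $\tilde U$, inequality (3) and the triangle inequality give
$$\frac{2p}L\operatorname{Var}v_U\le\mathbb Eh^2(A_{v_U},A_{v_{\tilde U}})\le8\,\mathbb Eh^2(A_{v_U},Q_U)+8\,\mathbb Eh^2(Q_U,Q).$$
The last expectation is at most $I(U;Y)$. Therefore
$$\operatorname{Var}v_U\le\alpha\,\mathbb E\operatorname{Var}(V|U)+\frac{4L}pI(U;Y)+4LCe .$$
Adding $\mathbb E\operatorname{Var}(V|U)$ and enlarging $C$ completes the proof. ∎

## 4 Minimax Risk in the Semi-supervised Setting

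### 4.1 Main Result

**Theorem 3** *Let Assumption 1 hold.*

*(1) For every $\delta\in(0,1)$ there are $\epsilon,C>0$, depending only on $\delta$ and $(P_\theta)$, such that for every model and all $1\le\ell\le m$*
$$(1-\delta)\,\mathcal G\big((1+\delta)\ell,m\big)-\Delta\le\mathcal R(\ell,m)\le(1+\delta)\,\mathcal G\big((1-\delta)\ell,m\big)+\Delta,$$
*where $\Delta=C\,(1+H(\epsilon,\ell,m))/\ell$.*

*(2) There is $c_0$, depending only on $(P_\theta)$, such that for every model and all $m\ge c_0\ell$*
$$c_0^{-1}\mathcal G(c_0\ell,m)-M^2e^{-\ell}\le\mathcal R(\ell,m)\le c_0\,\mathcal G(\ell/c_0,m).$$

*Both items also hold for the Bayes risks of each finitely supported prior.*

The constants do not depend on the input space, so the model may change with $\ell$. Item 2 involves no measure of capacity at all.

We call $\mathcal M$ *star-shaped* if $(\mu,f)\in\mathcal M$ implies $(\mu,bf)\in\mathcal M$ for $0\le b\le1$.

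**Corollary 4** *Let $J$ be constant, and let $\mathcal M$ be star-shaped with targets in a learnable class. For every $\delta>0$ there is $C$ such that, for all $1\le\ell\le m$,*
$$|\mathcal R(\ell,m)-\mathcal G(\ell,m)|\le\delta\,\mathcal G(\ell,m)+C\,\frac{\log^2(2\ell)}\ell .$$
*In particular $\mathcal R/\mathcal G\to1$ along every sequence with $\ell\to\infty$ and $\ell\,\mathcal G(\ell,m)/\log^2\ell\to\infty$.*

**Remark 1** In $\mathcal G(\ell,m)$, increasing $m$ adds examples and increases the noise variance in proportion. Under the conditions of the corollary, unlabelled data thus help to the same extent that a supervised learner gains from many noisy examples in place of a few accurate ones.

### 4.2 Proof

The core of the proof concerns a random vector $v\in\Theta^n$ with finitely many values. Let $A$ and $B$ be channels of rates $p$ and $q$. Given $v$, draw independent labels $Y_i\sim A_{v_i}$ and $Y_i'\sim B_{v_i}$. We define the leave-one-out and in-sample errors
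$$\operatorname{out}(A)=\frac1n\sum_i\mathbb E\operatorname{Var}\big(v_i\,|\,(Y_j)_{j\ne i}\big),\qquad\operatorname{in}(B)=\frac1n\sum_i\mathbb E\operatorname{Var}\big(v_i\,|\,Y'_1,\dots,Y'_n\big).$$

**Lemma 5**

*(1) If $p\ge4L^2q$, then $\operatorname{out}(A)\le4L^2\operatorname{in}(B)$.*

*(2) For each $\delta\in(0,1)$ there are $\epsilon,C>0$, depending only on $\delta$ and $(P_\theta)$, such that the following holds. Let $p\ge(1+\delta)q$. Let $g\in\Theta^n$ be a function of $v$ with at most $N$ values, and put $\eta=\frac1n\sum_i\mathrm P[|v_i-g_i|>\epsilon]$. Then*
$$\operatorname{out}(A)\le(1+\delta)\operatorname{in}(B)+C\Big(\frac{\log N}{qn}+\eta\Big).$$

PROOF. For $s,s'\in[0,1]^n$, reveal $Y_i$ with probability $s_i$ and $Y_i'$ with probability $s_i'$, all independently. Let $\mathcal Y$ be the revealed labels together with their positions, and let $\mathcal Y_{-i}$ be the part outside position $i$. A scalar argument below stands for a constant vector. Set
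$$F(s,s')=I(v;\mathcal Y),\qquad r_i(s,s')=\mathbb E\operatorname{Var}(v_i|\mathcal Y_{-i}).$$
The function $r_i$ is nonincreasing in each coordinate. The function $F$ is affine in each coordinate, and the chain rule gives
$$\partial_{s_i}F=(1-s_i')\,I(v_i;Y_i|\mathcal Y_{-i})+s_i'\,I(v_i;Y_i|\mathcal Y_{-i},Y_i'). \tag{7}$$
The symmetric formula holds for $\partial_{s_i'}F$. We apply Theorem 2 to conditional laws and then average.

*Item 1.* Changing one pair $(s_i,s_i')$ from $(0,1)$ to $(\frac12,0)$ changes $F$ by
$$\tfrac12I(v_i;Y_i|\mathcal Y_{-i})-I(v_i;Y_i'|\mathcal Y_{-i})\ge\Big(\frac p{4L}-Lq\Big)r_i\ge0 .$$
Hence $F(\frac12,0)\ge F(0,1)$. Integrating (7) we get
$$\frac{pn}{4L}\operatorname{out}(A)\le F(1,0)-F(\tfrac12,0)\le F(1,1)-F(0,1)\le Lpn\operatorname{in}(B).$$

*Item 2, first step.* Suppose that $g$ is deterministic. Put $J_i=J(g_i)$ and $e_i=\mathrm P[|v_i-g_i|>\epsilon]$. Define
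$$\tau=\frac{\delta J_-}4,\qquad k=\frac{1+\alpha}{1-\alpha},\qquad\chi=k\Big(1+\frac{(k-k^{-1})J_+}\tau\Big).$$
Choose $\alpha$ so small that $k\le1+\delta/4$ and $(1+\alpha)\chi\le1+\delta$, and take $\epsilon,C$ from Theorem 2. By (7), at every point $(s,s')$, both $\frac2p\partial_{s_i}F$ and $\frac2q\partial_{s_i'}F$ belong to
$$\big[(1-\alpha)J_ir_i-Ce_i,\ (1+\alpha)J_ir_i+Ce_i\big]. \tag{8}$$

Consider the four points with coordinates $(s_i,s_i')$ given by
$$z_0=(0,1),\qquad z_1=\Big(\frac qpk,\,0\Big),\qquad z_2=\Big(\frac qp\Big(k+\frac\tau{J_i}\Big),\,0\Big),\qquad z_3=\Big(\frac qp\Big(k-\frac1k+\frac\tau{J_i}\Big),\,1\Big).$$
At all of them $s_i\le s_*:=\frac qp(1+\delta/2)<1$. Write $\Phi=2F/q$.

On the segments $z_0z_1$ and $z_2z_3$, one kind of label is exchanged for the other. Since $k(1-\alpha)=1+\alpha$, the terms in $r_i$ cancel when (8) is used to bound the derivative of $\Phi$ from below. Therefore
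$$\Phi(z_1)-\Phi(z_0)\ge-3Cn\eta,\qquad\Phi(z_3)-\Phi(z_2)\ge-2Cn\eta .$$
On the segment $z_1z_2$, (8) and the monotonicity of $r_i$ give
$$\Phi(z_2)-\Phi(z_1)\ge(1-\alpha)\tau\sum_ir_i(s_*,0)-Cn\eta .$$
On the segment $z_0z_3$ all the labels $Y'_j$ are revealed. We apply the upper bound of Theorem 2, Item 2, conditionally on $(\mathcal Y_{-i},Y_i')$. Since $k-k^{-1}+\tau/J_i\le1$, this gives
$$\Phi(z_3)-\Phi(z_0)\le(1+\alpha)\big(\tau+(k-k^{-1})J_+\big)\,n\operatorname{in}(B)+Cn\eta .$$
The first three increments add up to the fourth. Hence, with $C_1=7C/((1-\alpha)\tau)$,
$$\frac1n\sum_ir_i(s_*,0)\le\chi\operatorname{in}(B)+C_1\eta. \tag{9}$$

*Item 2, second step.* For general $g$, apply (9) conditionally on $g$ and average. Conditioning on $g$ does not increase the average in-sample error. So at every point $(s,0)$ with scalar $s\in[s_*,1]$,
$$\frac1n\sum_i\mathbb E\operatorname{Var}(v_i|g,\mathcal Y_{-i})\le\chi\operatorname{in}(B)+C_1\eta .$$
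To remove $g$, apply Theorem 2, Item 3, conditionally on $\mathcal Y_{-i}$, with $U=g$ and $V=v_i$. We obtain
$$\operatorname{out}(A)\le\frac1n\sum_ir_i(s,0)\le(1+\delta)\operatorname{in}(B)+\frac{4L}{pn}\sum_iI(g;Y_i|\mathcal Y_{-i})+(2C_1+C)\eta .$$
As in (7), the sum of informations is the derivative of $I(g;\mathcal Y)$ with respect to $s$. Its integral over $[s_*,1]$ is therefore at most $\log N$. Averaging over this interval and using $p(1-s_*)\ge\delta q/2$ proves the lemma. ∎

PROOF. [Theorem 3] Fix a finitely supported prior $\pi$. Draw $(\mu,f)$ from $\pi$, then $n=m+1$ inputs $\mathbf x$ from $\mu$, and put $v_i=f(x_i)$. We regard $x_n$ as the test point. If the first $m$ inputs are labelled through a channel $A$, the Bayes risk is
$$r_\pi(A)=\mathbb E\operatorname{Var}(v_n|\mathbf x,Y_1,\dots,Y_m).$$
Given $\mathbf x$, the vector $v$ has finitely many values, and we compute $\operatorname{out}$ and $\operatorname{in}$ under its conditional law. By exchangeability,
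$$r_\pi(A)=\mathbb E_{\mathbf x}\operatorname{out}(A),\qquad\mathbb E_{\mathbf x}\operatorname{in}(B)\le r_\pi(B). \tag{10}$$
Let $g$ be the first of the vectors $g^k(\mathbf x)$ attaining the minimum in Definition 1. Given $\mathbf x$, it is a function of $v$ with at most $\exp H$ values. Moreover $\mathbb E_{\mathbf x}\eta\le1/\ell$.

Let $r_\pi(j)$ be the Bayes risk with exactly $j$ labels among the $m$ inputs. It is nonincreasing in $j$ and at most $M^2$. Also $r_\pi(S^p)=\mathbb E\,r_\pi(N_p)$, where $N_p$ is binomial with parameters $m$ and $p$.

For Item 1 we use Lemma 5 with $\delta/3$ in place of $\delta$. Take first $A=S^p$ and $B=G^q$, with $p=(1-\delta/2)\ell/m$ and $q=(1-\delta)\ell/m$. Chebyshev's inequality gives $\mathrm P[N_p>\ell]\le4/(\delta^2\ell)$. Hence
$$r_\pi(\ell)\le(1+\delta)\,\mathbb E_{\mathbf x}\operatorname{in}\big(G^{(1-\delta)\ell/m}\big)+C\,\frac{1+H}\ell. \tag{11}$$
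With (10), this is the upper bound.

Next take $A=G^p$ and $B=S^q$, with $p=(1+\delta)\ell/m$ and $q=\min\{1,(1+\delta/2)\ell/m\}$. Now $\mathrm P[N_q<\ell]\le6/(\delta^2\ell)$, so
$$r_\pi(G^p)\le(1+\delta/3)\,r_\pi(\ell)+C\,\frac{1+H}\ell .$$
This gives the lower bound.

For Item 2 let $c_0=16L^2$ and use Lemma 5, Item 1. With $p=\ell/(2m)$ and $q=\ell/(c_0m)$, Markov's inequality gives
$$r_\pi(\ell)\le2r_\pi(S^p)\le8L^2r_\pi(G^q).$$
With $p=c_0\ell/m$ and $q=4\ell/m$, Chernoff's bound gives
$$r_\pi(G^p)\le4L^2r_\pi(S^q)\le4L^2\big(r_\pi(\ell)+M^2e^{-\ell}\big).$$
Taking suprema over $\pi$ proves the theorem. ∎

PROOF. [Corollary 4] Since $\Gamma$ is linear, observing $bf$ at precision $\omega$ amounts to observing $f$ at precision $b^2\omega$. For a star-shaped model this gives $\mathcal G(\omega,m)\ge b^2\mathcal G(b^2\omega,m)$ when $0<b\le1$. Thus $\omega\,\mathcal G(\omega,m)$ is nondecreasing in $\omega$, and Theorem 3 yields
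$$\frac{1-\delta}{1+\delta}\,\mathcal G(\ell,m)-\Delta\le\mathcal R(\ell,m)\le\frac{1+\delta}{1-\delta}\,\mathcal G(\ell,m)+\Delta .$$
It remains to apply Lemma 1 and decrease $\delta$. ∎

## 5 The Value of Unlabelled Data

### 5.1 Known and Arbitrary Marginals

Fix a class $\mathcal F$. We write $\mathcal R_\mu(\ell)$ for the minimax risk of the model $\{\mu\}\times\mathcal F$. It does not depend on $m$, since the marginal is known. We write $\mathcal R^*(\ell,m)$ for the minimax risk when every marginal is allowed, and put $\mathcal W^*=\sup_\mu\mathcal W_\mu$.

**Theorem 6** *Let Assumption 1 hold.*

*(1) For every $\mu$, Theorem 3 and Corollary 4 hold with $\mathcal R_\mu(\ell)$, $\mathcal W_\mu(\omega)$ and $\sup_{m\ge\ell}H(\epsilon,\ell,m)$ in place of $\mathcal R(\ell,m)$, $\mathcal G(\omega,m)$ and $H(\epsilon,\ell,m)$.*

*(2) Let $\mathcal F$ be learnable and $\delta\in(0,1)$. There is $C$ such that, for all $1\le\ell\le m$ and with $\Delta=C\log^2(2\ell)/\ell$,*
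$$(1-\delta)\mathcal W^*((1+\delta)\ell)-\Delta\le\sup_\mu\mathcal R_\mu(\ell)\le\mathcal R^*(\ell,m)\le(1+\delta)\mathcal W^*((1-\delta)\ell)+\Delta .$$

Item 2 includes the supervised case $m=\ell$. Suppose in addition that $J$ is constant, that $\mathcal F$ is star-shaped about zero, and that $\ell\,\mathcal W^*(\ell)/\log^2\ell\to\infty$. The scaling argument of Corollary 4 then gives $\mathcal R^*(\ell,\ell)/\sup_\mu\mathcal R_\mu(\ell)\to1$. In the worst case over marginals, even complete knowledge of the marginal leaves the leading constant unchanged.

PROOF. Fix a prior on $f_1,\dots,f_k$. When $\mu$ is known, the Bayes risk is the expectation of $\frac12\sum_{i,j}w_iw_j\|f_i-f_j\|_\mu^2$, where $w$ is the posterior. This is a bounded continuous function of the log-likelihood ratios.

In the white noise model, under each $f_i$, these ratios are jointly Gaussian. Their mean and covariance are linear in the matrix $\omega\langle\Gamma\circ f_j,\Gamma\circ f_{j'}\rangle_\mu$. For the channel $G^{\omega/m}$ the same holds given the inputs, with $\mu$ replaced by their empirical measure. By the law of large numbers, $r_\pi(G^{\omega/m})$ tends to the white noise Bayes risk as $m\to\infty$. Passing to the limit in the Bayes form of Theorem 3, and then taking suprema, gives the first claim of Item 1. The proof of Corollary 4 applies unchanged.

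In Item 2, the first inequality follows from Item 1 and Lemma 1, whose constants do not depend on $\mu$. The second follows from the inclusion of models. For the third, let $\nu$ be the empirical measure of $\mathbf x$. Given $\mathbf x$, the $n$ labels from $G^q$ form a white noise experiment for $\nu$ with precision $qn$. The in-sample loss is $\|\hat f-f\|_\nu^2$. Hence $\operatorname{in}(G^q)\le\mathcal W_\nu(qn)\le\mathcal W^*(qm)$, and (11) concludes the proof. ∎

**Remark 2** The order $(1+H)/\ell$ of the remainder cannot be improved in general. Let $1\le k\le\ell$, and let $\mu$ have $k$ atoms of mass $1/(2\ell)$. Let $f$ be $\pm1$ on these atoms and zero elsewhere, so that $H\le k\log2$. Take Gaussian noise of variance $1/24$. Each atom is unlabelled with probability at least $1/2$, so $\mathcal R_\mu(\ell)\ge k/(4\ell)$. The projection estimator gives $\mathcal W_\mu(\omega)\le k/(24\omega)$. For $\delta\le1/2$ it follows that
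$$\mathcal R_\mu(\ell)-(1+\delta)\mathcal W_\mu((1-\delta)\ell)\ge\frac k{8\ell}\ge\frac{1+H}{16\ell}.$$

### 5.2 Kernels and Effective Dimension

We return to the priors of [7]. Let $\mathcal H$ be a separable RKHS with measurable kernel satisfying $K(x,x)\le\kappa$. Let $T=\int\langle\cdot,K_x\rangle_{\mathcal H}K_x\,d\mu$ be the covariance operator, with positive eigenvalues $t_1\ge t_2\ge\dots$. Fix $a\in[0,1/2]$ and $R>0$, and put $c=2a+1$. The targets are
$$\mathcal F_\mu(a,R)=\{T^au:\|u\|_{\mathcal H}\le R\}.$$
We assume $M\ge\kappa^{c/2}R$, so that they take values in $\Theta$. We define
$$\mathcal N_c(\lambda)=\sum_j\Big(1-(\lambda/t_j)^{c/2}\Big)_+^2,\qquad\mathcal P_\mu(\ell)=\inf_{\lambda>0}\Big\{R^2\lambda^c+\frac{\mathcal N_c(\lambda)}{J\ell}\Big\}.$$
This is the balance of [7], with the effective dimension of Pinsker's filter in place of that of regularized least squares.

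**Theorem 7** *Let Assumption 1 hold with $J$ constant.*

*(1) If $\ell\,\mathcal P_\mu(\ell)/\log^2\ell\to\infty$, the minimax risk over $\mathcal F_\mu(a,R)$ with $\mu$ known is $(1+o(1))\mathcal P_\mu(\ell)$.*

*(2) For every $\delta>0$ there is $C$ with the following property. For every dominated family of marginals and every $\ell$, there is one estimator, using only $\ell$ labelled examples, such that*
$$\mathbb E\|\hat f-f\|_\mu^2\le(1+\delta)\,\mathcal P_\mu(\ell)+C\,\frac{\log^2(2\ell)}\ell$$
*for all $\mu$ in the family and all $f\in\mathcal F_\mu(a,R)$.*

PROOF. All targets lie in the ball of radius $\kappa^aR$ of $\mathcal H$, which is learnable. In $L^2(\mu)$, the class $\mathcal F_\mu(a,R)$ is the ellipsoid $\sum_jf_j^2/t_j^c\le R^2$. The condition in Item 1 forces $T$ to have infinite rank. Item 1 therefore follows from Theorem 6 and (2).

For Item 2, fix $\gamma\in(0,1/2)$ and take $m=\ell$, $n=\ell+1$. We use (11) with $\gamma$ in place of $\delta$, together with (1) and Lemma 1. It then suffices to bound the in-sample risk of one rule that uses labels from $G^{1-\gamma}$ and does not depend on $\mu$.

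Let $T_{\mathbf x}$ be the empirical covariance operator of the $n$ inputs, and let $\beta=C_\gamma\kappa\log(2\ell)/\ell$. The rank-one operators $(T+\beta)^{-1/2}K_x\otimes(T+\beta)^{-1/2}K_x$ have norm at most $\kappa/\beta$. Their mean has norm at most $1$ and trace at most $\kappa/\beta$. For $C_\gamma$ large, the operator Bernstein inequality [20] therefore gives, with probability at least $1-1/\ell$,
$$(1-\gamma)(T+\beta)\preceq T_{\mathbf x}+\beta\preceq(1+\gamma)(T+\beta). \tag{12}$$

Let $\hat t_j$ be the positive eigenvalues of $T_{\mathbf x}$, and put $d_j=\hat t_j+\beta$. Let $f_j$ be the coefficients of $f$ along the corresponding eigenfunctions, normalized in the empirical $L^2$ norm. On the event (12), operator monotonicity of the power $2a\le1$ gives
$$\sum_j\frac{f_j^2}{d_j^c}\le\|(T_{\mathbf x}+\beta)^{-a}f\|^2_{\mathcal H}\le\frac{R^2}{1-\gamma}.$$
The labels provide each $f_j$ with Gaussian noise of variance at most $1/((1-\gamma)J\ell)$. We multiply these observations by $(1-(\lambda/d_j)^{c/2})_+$ and clip the resulting function to $\Theta$. On the event (12), the in-sample risk is at most
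$$\frac1{1-\gamma}\Big\{R^2\lambda^c+\frac1{J\ell}\sum_j\big(1-(\lambda/d_j)^{c/2}\big)_+^2\Big\}. \tag{13}$$
We choose $\lambda\ge0$ to minimize (13). This choice uses only the inputs.

For any $\lambda_0>0$, consider the value $\lambda=(1+\gamma)(\lambda_0+\beta)$. By (12), $d_j\le(1+\gamma)(t_j+\beta)$, and so $\lambda/d_j\ge\min\{1,\lambda_0/t_j\}$. The sum in (13) is thus at most $\mathcal N_c(\lambda_0)$. Moreover $\lambda^c\le(1+\gamma)^4\lambda_0^c+C\beta^c$. Outside the event (12) the loss is at most $4M^2$. The expected in-sample risk is therefore at most
$$\frac{(1+\gamma)^4}{1-\gamma}\,\mathcal P_\mu(\ell)+C\,\frac{\log(2\ell)}\ell .$$
Taking $\gamma$ small proves Item 2. ∎

**Remark 3** Theorem 7 makes no assumption on the eigenfunctions and needs no regular decay of the eigenvalues. Its noise assumption differs from that of [7], where the label law is bounded but unknown. We use a known law, whose Fisher information enters the constant.
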